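# On the number of right-hand sides in the global GMRES method for diagonalizable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many right-hand sides are needed before the global GMRES method loses its advantage over a polynomial fixed in advance. For real diagonalizable matrices with eigenvector condition number at most $\kappa$, the answer is governed by $\kappa^2$, uniformly in the dimension, the eigenvalues and the step. For $s\geqslant3$ right-hand sides, the largest possible squared ratio of the ideal GMRES value to the worst-case global GMRES residual exceeds one by $(\kappa^2-1)/s$, up to absolute constant factors. For real eigenvalues and fixed $\kappa>1$, this expression is asymptotically exact as $s\to\infty$. If the initial residual has $s\geqslant3$ independent, identically distributed, centered Gaussian columns, the method improves on the best fixed polynomial by a factor of at most $1+2\kappa^2/(s-2)$ in mean square. Over all matrices and covariances, this factor is optimal for every such $s$ and every $\kappa$.

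*MSC:* 65F10

*Keywords:* Global GMRES; Ideal GMRES; Worst-case convergence; Multiple linear systems; Random right-hand sides

## 1. Introduction

Let $A$ be a real nonsingular $n\times n$ matrix and let

$$AX=B \tag{1}$$

be a linear system with $s$ real right-hand sides. From an initial residual $R_0\in\mathbb R^{n\times s}$, the global GMRES method [11] produces the residual $R_k=p(A)R_0$ of least Frobenius norm, where $p(0)=1$ and $\deg p\leqslant k$. Its convergence was studied in [3,4]. For $A=ZDZ^{-1}$ with $D$ diagonal, Bellalij, Jbilou and Sadok [3] bound the relative residual by the condition number $\kappa=\kappa_2(Z)$ times a min-max value on the spectrum.

That bound does not involve $s$. Yet one polynomial has to serve all the columns, so the benefit of adapting it to $R_0$ should fade as $s$ grows. We determine how fast it fades.

For $s=1$, this benefit is measured by the gap between worst-case GMRES and ideal GMRES [10]. There is no gap for normal matrices [9,12]. In general there is one [6], and the ratio of the two values is unbounded [15]. Comparison with a normal matrix bounds the ratio by $\kappa^2$, but this estimate does not improve with $s$. A characterization of Faber, Liesen and Tichý [7, Theorem 6] implies that the gap vanishes for $s\geqslant k+1$, and rank reduction in semidefinite programming [13] lowers this requirement to order $\sqrt k$. Both requirements grow with the step.

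For random $R_0$, the method solves a sketched least-squares problem over a linear family of matrices. The bounds of [1] for general families also grow with the dimension of the family, which here is $k$. Bounds free of this dimension are known when the problem splits into independent rows [2,8]. In our problem the rows are coupled, both by $Z$ and by the degree constraint.

We prove that, for $s\geqslant3$, the supremum of the squared ratio of the ideal value to the worst-case value lies between

$$1+\frac{\kappa^2-1}{40s}\qquad\text{and}\qquad 1+\frac{12(\kappa^2-1)}{s}.$$

We also find its exact first-order behavior as $s\to\infty$ for real spectra, and the exact constant in the corresponding Gaussian problem. The examples showing sharpness have large order $n$ and concern the step $k=n-1$.

Section 2 collects definitions and preliminary facts. Gaussian right-hand sides are treated in Section 3, and the worst case in Section 4. Section 5 constructs the examples and contains the main two-sided result, Theorem 5.

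Throughout, $\langle U,V\rangle_{\rm F}=\operatorname{trace}(V^{\rm H}U)$, the Euclidean norm of a vector $a$ is $|a|$, and $\mathscr P_k$ is the space of real polynomials of degree at most $k$. For $\kappa\geqslant1$, the class $\mathscr D(\kappa)$ consists of the real nonsingular matrices, of any order, that have a possibly complex eigenvector matrix $Z$ with $\|Z\|_2\|Z^{-1}\|_2\leqslant\kappa$.

## 2. Definitions and properties

### 2.1. Worst-case and ideal values

For a real matrix $R$ with $n$ rows, put

$$\rho_k(R)=\min_{p\in\mathscr P_k,\ p(0)=1}\|p(A)R\|_{\rm F}.$$

Thus $\|R_k\|_{\rm F}=\rho_k(R_0)$. Since $R_k$ is F-orthogonal to $AR_0,\dots,A^kR_0$, we have

$$\langle p(A)R_0,R_k\rangle_{\rm F}=p(0)\|R_k\|_{\rm F}^2,\qquad p\in\mathscr P_k. \tag{2}$$

**Definition 1.** The worst-case value for $s$ right-hand sides and the ideal value are

$$\psi_{k,s}=\sup_{R\in\mathbb R^{n\times s},\ \|R\|_{\rm F}=1}\rho_k(R),\qquad \varphi_k=\min_{p\in\mathscr P_k,\ p(0)=1}\|p(A)\|_2 .$$

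We denote by $\Gamma_s(\kappa)$ the supremum of $\varphi_k^2/\psi_{k,s}^2$ over all $A\in\mathscr D(\kappa)$ and all $k$ with $\varphi_k>0$. The same supremum over matrices with real eigenvalues is $\Gamma_s^{\mathbb R}(\kappa)$.

Clearly $\psi_{k,1}\leqslant\psi_{k,2}\leqslant\dots\leqslant\varphi_k$. The following duality statement is known; compare [7].

**Proposition 1.** *If $\varphi_k>0$, there are $U,V\in\mathbb R^{n\times n}$ and $q\in\mathscr P_k$ such that*

$$\|U\|_{\rm F}=\|V\|_{\rm F}=\|q(A)\|_2=1,\qquad q(A)U=V,\qquad q(A)^{\rm T}V=U,$$

*and*

$$\rho_k(U)=\varphi_k,\qquad \langle p(A)U,V\rangle_{\rm F}=\varphi_k\,p(0)\quad(p\in\mathscr P_k). \tag{3}$$

**Proof.** The function $\operatorname{trace}(p(A)\Sigma\, p(A)^{\rm T})$ is convex in $p$ and linear in $\Sigma$. Apply the minimax theorem, with $\Sigma=UU^{\rm T}$ ranging over the positive semidefinite matrices of trace one. It gives $U$ with $\|U\|_{\rm F}=1$ and $\rho_k(U)=\varphi_k$.

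If $p_*$ attains $\varphi_k$, then $\|p_*(A)U\|_{\rm F}\leqslant\varphi_k$, so $p_*(A)U$ is the residual belonging to $U$. Put $q=p_*/\varphi_k$ and $V=q(A)U$. Then (3) follows from (2). Finally, $q(A)^{\rm T}V$ has norm at most one and inner product one with $U$, so it equals $U$. □

### 2.2. Eigenvector coordinates

**Proposition 2.** *Every $A\in\mathscr D(\kappa)$ has an eigenvector matrix $Z$ with singular values in $[1,\kappa]$, whose columns are real for real eigenvalues and occur in conjugate pairs otherwise.*

**Proof.** Scale an eigenvector matrix $Z_0$ to have singular values in $[1,\kappa]$, and let $H=(Z_0Z_0^{\rm H})^{-1}$. Distinct eigenspaces are $H$-orthogonal. As $A$ is real, they are also orthogonal for $\overline H$, and hence for $\operatorname{Re}H$. Choose $\operatorname{Re}H$-orthonormal bases of the eigenspaces, real or conjugate as required. Then $ZZ^{\rm H}=(\operatorname{Re}H)^{-1}$, and $\kappa^{-2}I\leqslant\operatorname{Re}H\leqslant I$. □

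We use this choice of $Z$ in Sections 3 and 4. Given $U$ and $V$, let $a_i$ and $b_i$ be the rows of $Z^{-1}U$ and $Z^{\rm H}V$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues, then

$$\langle p(A)U,V\rangle_{\rm F}=\sum_{i=1}^n p(\lambda_i)\,a_ib_i^{\rm H}, \tag{4}$$

$$\sum_i|a_i|^2\leqslant\|U\|_{\rm F}^2,\qquad \sum_i|b_i|^2\leqslant\kappa^2\|V\|_{\rm F}^2. \tag{5}$$

Our upper bounds come from shortening all rows to length $s$ without changing any of the numbers $a_ib_i^{\rm H}$. This preserves (4) for every polynomial, which is why $k$ never enters the estimates.

### 2.3. Gaussian matrices

The letter $G$ denotes a real $d\times s$ matrix with independent $N(0,1/s)$ entries, so that $\mathbb E\,GG^{\rm T}=I$. We may always assume $d\geqslant2$, by adding a zero column to the matrices that $G$ multiplies.

Let $\xi$ have the distribution $\chi_s^2/s$, and put $\alpha_s=(\mathbb E\sqrt\xi)^2$. We use the standard facts

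$$\alpha_1=\frac2\pi,\qquad \alpha_s=1-\frac1{2s}+O(s^{-2}),\qquad 1-\frac1{2s}\leqslant\alpha_s\leqslant1. \tag{6}$$

The lower bound follows from $\alpha_{s+2}/\alpha_s=(s+1)^2/(s(s+2))$: the quotient $\alpha_s/(1-\frac1{2s})$ decreases under $s\mapsto s+2$ and tends to one.

## 3. The global GMRES method with Gaussian right-hand sides

We begin with a lemma on a single pair of rows. For real rows it is a familiar inverse chi-square calculation, as in [2]. Nonreal eigenvalues lead to complex rows while $G$ remains real, and the point is that the constant does not deteriorate.

**Lemma 1.** *Let $a,b\in\mathbb C^{1\times d}$ with $a\ne0$. Put $g=aG$ and $\Pi=g^{\rm H}g/|g|^2$.*

1. *We have $\mathbb E|g|\geqslant\sqrt{\alpha_s}\,|a|$.*
2. *If $s\geqslant3$, there is a random row $w\in\mathbb C^{1\times s}$ such that*
$$gw^{\rm H}=ab^{\rm H}\ \text{ a.s.},\qquad \mathbb E\,wG^{\rm T}=b,\qquad \mathbb E|w|^2\leqslant\frac{s}{s-2}|b|^2 .$$
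3. *If $c\in\mathbb C^{1\times d}$ and $ca^{\rm H}=0$, then $\mathbb E|cG\Pi|^2\leqslant2|c|^2/s$.*

**Proof.** After multiplying $a$ by a scalar and making a real orthogonal change of coordinates, we may assume that $a=(\cos\theta,{\rm i}\sin\theta,0,\dots,0)$. The unit row $e=(\sin\theta,-{\rm i}\cos\theta,0,\dots,0)$ is orthogonal to $a$. With $W=GG^{\rm T}$,

$$|g|^2=W_{11}\cos^2\theta+W_{22}\sin^2\theta,\qquad aWe^{\rm H}=(W_{11}-W_{22})\sin\theta\cos\theta+{\rm i}W_{12}.$$

Part 1 follows from the concavity of the square root. Part 3 is trivial for $s\leqslant2$, so let $s\geqslant3$ from now on.

Write $W_{11}=T(1+z)$ and $W_{22}=T(1-z)$. Then $T\sim\chi^2_{2s}/(2s)$ is independent of $z$, whose density on $(-1,1)$ is proportional to $(1-z^2)^{s/2-1}$. Hence

$$\mathbb ET=1,\qquad \mathbb E\frac1T=\frac s{s-1},\qquad \mathbb Ez^2=\frac1{s+1},\qquad \mathbb E\frac{z^2}{1-z^2}=\frac1{s-2}.$$

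Given $T$ and $z$, the entry $W_{12}$ has mean zero and second moment $W_{11}W_{22}/s$. Also $|g|^2=T(1+z\cos2\theta)$. Set

$$\mu=\mathbb E\frac{z^2}{1-z^2\cos^22\theta}.$$

Weighted harmonic means are concave, so $1/\mu$ is a concave function of $\cos^22\theta\in[0,1]$. Its endpoint values are $s+1$ and $s-2$, whence

$$1/\mu\geqslant s-2+3\sin^22\theta. \tag{7}$$

The symmetry of $z$, and the invariance of $g$ under sign changes of rows $3,\dots,d$ of $G$, give

$$\mathbb E\frac1{|g|^2}=\frac s{s-1}(1+\mu\cos^22\theta),\qquad \mathbb E\frac{gG^{\rm T}}{|g|^2}=a+me,\qquad m=-\mu\sin2\theta\cos2\theta .$$

Consider the Hermitian matrix $N=\mathbb E\,G(I-\Pi)G^{\rm T}$. By the same sign changes, it is the direct sum of a $2\times2$ block and $\frac{s-1}sI_{d-2}$. Since $aN=0$, we have $eN=\nu e$, where

$$\nu=\mathbb E\frac{W_{11}W_{22}-W_{12}^2}{|g|^2}=\frac{s-1}s(1-\mu\sin^22\theta).$$

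By (7), $\mu\sin^22\theta\leqslant1/(s+1)$, so $\nu\geqslant(s-1)/(s+1)\geqslant1-2/s$. As $\mathbb E|cG\Pi|^2=|c|^2-cNc^{\rm H}$, Part 3 follows.

For Part 2, write $b=\beta a+\beta'e+b''$ with $b''$ orthogonal to $a$ and $e$, and take

$$w=\beta\frac g{|g|^2}+\Big(\frac{\beta'-m\beta}\nu\,e+\frac s{s-1}b''\Big)G(I-\Pi).$$

The two required identities follow from the formulas above. The two terms of $w$ are orthogonal, so

$$\begin{aligned}\mathbb E|w|^2&=\frac s{s-1}\Big((1+\mu\cos^22\theta)|\beta|^2+\frac{|\beta'-m\beta|^2}{1-\mu\sin^22\theta}+|b''|^2\Big)\\&=\frac s{s-1}\Big(|b|^2+\frac{|\beta\cos2\theta+\beta'\sin2\theta|^2}{1/\mu-\sin^22\theta}\Big).\end{aligned}$$

By (7), the last fraction is at most $|b|^2/(s-2)$, which gives the stated bound. □

**Theorem 1.** *Let $A\in\mathscr D(\kappa)$, and let $R_0$ have $s\geqslant3$ independent centered Gaussian columns with a common, arbitrary covariance. Define*

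$$\bar\rho_k^{\,2}=\min_{p\in\mathscr P_k,\ p(0)=1}\mathbb E\|p(A)R_0\|_{\rm F}^2,\qquad c_s(\kappa)=1+\frac{2\kappa^2}{s-2}.$$

*At every step $k$ with $\bar\rho_k>0$,*

$$\frac{\bar\rho_k^{\,2}}{c_s(\kappa)}\leqslant\big(\mathbb E\|R_k\|_{\rm F}^{-2}\big)^{-1}\leqslant\mathbb E\|R_k\|_{\rm F}^2\leqslant\bar\rho_k^{\,2}, \tag{8}$$

*and*

$$\mathbb E\Big(\log\frac{\|R_k\|_{\rm F}}{\bar\rho_k}\Big)^2\leqslant\frac{\kappa^2}{2(s-2)}. \tag{9}$$

**Proof.** Write $R_0=UG$ with $U$ deterministic, so that $\bar\rho_k=\rho_k(U)$. The last inequality of (8) is the minimization property, and the middle one is Jensen's inequality.

By (2), there is a real $V$ with $\|V\|_{\rm F}=1/\bar\rho_k$ and $\langle p(A)U,V\rangle_{\rm F}=p(0)$ on $\mathscr P_k$. For each pair of rows $a_i,b_i$ in (4), take $w_i$ from Lemma 1; if $a_i=0$, take $w_i=b_iG$. Let $\Delta$ have the rows $w_i-b_iG$. Then $\mathbb E\,\Delta G^{\rm T}=0$, and by (5),

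$$\mathbb E\|\Delta\|_{\rm F}^2=\sum_i\big(\mathbb E|w_i|^2-|b_i|^2\big)\leqslant\frac{2\kappa^2}{s-2}\|V\|_{\rm F}^2 .$$

Put $V'=VG+Z^{-\rm H}\Delta$. The rows of $Z^{\rm H}V'$ are the $w_i$, so (4) gives, almost surely,

$$\langle p(A)R_0,V'\rangle_{\rm F}=p(0)\qquad\text{for all }p\in\mathscr P_k .$$

Taking for $p$ the residual polynomial, we get $\|R_k\|_{\rm F}^{-1}\leqslant\|V'\|_{\rm F}$. The two terms of $V'$ are orthogonal in mean and $\|Z^{-1}\|_2\leqslant1$. Therefore

$$\mathbb E\|R_k\|_{\rm F}^{-2}\leqslant\|V\|_{\rm F}^2+\mathbb E\|\Delta\|_{\rm F}^2\leqslant c_s(\kappa)/\bar\rho_k^{\,2}.$$

This proves (8). For (9), apply $(\log x)^2\leqslant x+1/x-2$ to $x=\|R_k\|_{\rm F}^2/\bar\rho_k^{\,2}$ and use (8). □

Thus, when $s$ is large compared with $\kappa^2$, the residual norm at any given step is close to a deterministic number in relative terms, however small that number is.

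## 4. Worst-case analysis of the global GMRES method

The constant $c_s(\kappa)$ does not tend to one as $\kappa\to1$. In the worst-case problem we can do better, because the initial residual may also be modified. We split a randomized rounding into a linear part and a remainder, an idea that goes back to Rietz's proof of the Grothendieck inequality [14].

### 4.1. Diagonalizable matrices

Let $A\in\mathscr D(\kappa)$ and $\varphi_k>0$. Take $U,V,q$ from Proposition 1, with rows $a_i,b_i$ as in (4). For rows $x,y$ of equal length, define

$$Q_i(x,y)=\kappa^2|x|^2+|y|^2-2\operatorname{Re}\big(q(\lambda_i)xy^{\rm H}\big).$$

These forms are positive semidefinite because $|q(\lambda_i)|\leqslant1$.

**Lemma 2.** *Let $\sigma\in\mathbb R$ and $\eta\geqslant0$. Suppose that $a_i',b_i'$ are the rows of square-integrable random $n\times s$ matrices $a',b'$, that $Za'$ is real, and that for each $i$*

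$$a_i'b_i'^{\rm H}=a_ib_i^{\rm H}\ \text{ a.s.},\qquad \mathbb E\,Q_i(a_i'-\sigma a_iG,\ b_i'-\sigma b_iG)\leqslant\eta\,Q_i(a_i,b_i).$$

*Then $\varphi_k\leqslant\big(1+\eta(\kappa^2-1)\big)\psi_{k,s}$.*

**Proof.** Put $U'=Za'$ and $V'=Z^{-\rm H}b'$. By (3) and (4),

$$\langle p(A)U',V'\rangle_{\rm F}=\varphi_kp(0)\quad(p\in\mathscr P_k),\qquad \langle q(A)U',V'\rangle_{\rm F}=1.$$

Introduce the quadratic form

$$Q(U',V')=\|U'\|_{\rm F}^2+\|V'\|_{\rm F}^2-2\operatorname{Re}\langle q(A)U',V'\rangle_{\rm F}.$$

Then

$$\varphi_k\leqslant\rho_k(U')\|V'\|_{\rm F}\leqslant\psi_{k,s}\|U'\|_{\rm F}\|V'\|_{\rm F}\leqslant\psi_{k,s}\big(1+\tfrac12Q(U',V')\big). \tag{10}$$

By Proposition 1, $Q$ is positive semidefinite and vanishes at $(UG,VG)$. Subtracting a multiple of this pair therefore leaves its value unchanged. Since the singular values of $Z$ lie in $[1,\kappa]$,

$$Q(U',V')=Q(U'-\sigma UG,V'-\sigma VG)\leqslant\sum_iQ_i(a_i'-\sigma a_iG,\ b_i'-\sigma b_iG).$$

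By (4) and (5), $\sum_iQ_i(a_i,b_i)\leqslant2\kappa^2-2$. Taking expectations in (10) completes the proof. □

We now let $a_i'$ be $a_iG$, rescaled to the length of $a_i$. This is the rounding used for rank-constrained semidefinite programs in [5]. In the present setting it preserves the spectral weights $\gamma_i$ of [3], which are proportional to $|a_i|^2$.

**Theorem 2.** *Let $A\in\mathscr D(\kappa)$. At every step $k$,*

$$\varphi_k^2\leqslant\Big(1+\frac{2\kappa^2}{s-2}\Big)\psi_{k,s}^2\qquad(s\geqslant3), \tag{11}$$

$$\varphi_k\leqslant\Big(1+\frac{3(\kappa^2-1)}s\Big)\psi_{k,s}\qquad(s\geqslant1). \tag{12}$$

**Proof.** We may assume $\varphi_k>0$. For $R_0=UG$ we have $\bar\rho_k=\varphi_k$ and $\mathbb E\|R_k\|_{\rm F}^2\leqslant\psi_{k,s}^2\,\mathbb E\|R_0\|_{\rm F}^2=\psi_{k,s}^2$. So (11) follows from (8).

For (12), we apply Lemma 2 with $\sigma=1$. Fix $i$ and omit it from the rows. If $a=0$, take $a'=0$ and $b'=bG$. Otherwise write $b=\beta a+c$ with $ca^{\rm H}=0$, and put, in the notation of Lemma 1,

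$$a'=|a|\,g/|g|,\qquad b'=\beta a'+cG(I-\Pi).$$

Then $a'b'^{\rm H}=ab^{\rm H}$. The map $a\mapsto a'$ commutes with conjugation, so the reality condition holds by Proposition 2.

Let $\delta=a'-aG$. Lemma 1 and (6) give $\mathbb E|\delta|^2\leqslant2(1-\sqrt{\alpha_s})|a|^2\leqslant|a|^2/s$. We have

$$(a'-aG,\ b'-bG)=(\delta,\beta\delta)-(0,cG\Pi),$$

and

$$\mathbb EQ_i(\delta,\beta\delta)\leqslant\frac1sQ_i(a,\beta a),\qquad \mathbb EQ_i(0,cG\Pi)\leqslant\frac2s|c|^2 .$$

Since $Q_i(a,b)=Q_i(a,\beta a)+|c|^2$, the Minkowski and Cauchy–Schwarz inequalities show that $\eta=3/s$ is admissible. □

For $\kappa=1$ and $s=1$, (12) reduces to the equality for real normal matrices proved in [9,12].

### 4.2. Matrices with real eigenvalues

**Theorem 3.** *Let $A\in\mathscr D(\kappa)$ have real eigenvalues. For all $k$ and all $s\geqslant1$,*

$$\varphi_k\leqslant\big(1+(1-\alpha_s)(\kappa^2-1)\big)\psi_{k,s}\leqslant\Big(1+\frac{\kappa^2-1}{2s}\Big)\psi_{k,s}. \tag{13}$$

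**Proof.** Now $Z$ and all the rows are real. For each pair $a,b$, choose orthonormal real rows $e_1,e_2$ and an angle $\theta$ such that

$$a=|a|(e_1\cos\theta+e_2\sin\theta),\qquad b=|b|(e_1\cos\theta-e_2\sin\theta).$$

Define $a',b'$ by replacing $e_j$ with $e_j'=e_jG/|e_jG|$. The mixed terms cancel, so $a'b'^{\rm T}=ab^{\rm T}$. The two rows $e_j'-\sqrt{\alpha_s}\,e_jG$ are independent and centered, and each has mean square norm $1-\alpha_s$. Hence the hypothesis of Lemma 2 holds, with equality, for $\sigma=\sqrt{\alpha_s}$ and $\eta=1-\alpha_s$. □

## 5. Sharpness of the bounds

### 5.1. A family of matrices

The construction lets polynomials in $A$ act as multiplication operators on Gaussian space, in a norm that singles out the linear functions. A block of $s$ columns involves only $s$ of these functions, and the multiplier will be adapted to them.

Fix $d>s$, an even integer $L\geqslant2$, and $t\in[1,\kappa]$. Let $\mathscr H$ be the real $L^2$ space of the standard Gaussian measure on $\mathbb R^d$. Let $P_\infty$ be the orthogonal projector onto the span of the coordinates $x_1,\dots,x_d$, and let $M_f$ denote multiplication by a bounded function $f$.

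Take nested finite partitions of $\mathbb R^d$ into cells of positive measure that generate the Borel sets. We require each cell to lie on one side of $x_1=0$. For a partition with $N$ cells, identify the step functions with $\mathbb R^N$ through the normalized indicators. Let $E_N$ be the orthogonal projector onto this space.

As the partition is refined, $E_Nx_j\to x_j$. The Gram–Schmidt process applied to $E_Nx_1,\dots,E_Nx_d$ therefore yields an $N\times d$ matrix $\Phi$ whose orthonormal columns converge to $x_1,\dots,x_d$. Consequently $P=\Phi\Phi^{\rm T}$ tends to $P_\infty$ in operator norm. All diagonal entries of $P$ are positive, since $E_Nx_1$ vanishes on no cell. Put

$$Y=P+t^{-1}(I-P),\qquad Y_\infty=P_\infty+t^{-1}(I-P_\infty).$$

The compression of $M_f$ to $\mathbb R^N$ is the diagonal matrix $D_f$ of the cell averages of $f$. Regarded as an operator on $\mathscr H$, $Y$ commutes with $E_N$. Hence

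$$\|YD_fYu\|\leqslant\|Y_\infty M_fY_\infty u\|+2\|P-P_\infty\|\,\|f\|_\infty\|u\|,\qquad u\in\mathbb R^N. \tag{14}$$

Let $n=LN$ and split $\mathbb R^n$ into blocks numbered $0,\dots,L-1$. Let $S$ be the cyclic shift $e_l\mapsto e_{l+1}$ on $\mathbb R^L$. With $\tau=(t^2/\kappa)^{1/(L-1)}$, define $C=\operatorname{diag}(C_0,\dots,C_{L-1})$ by

$$C_0=Y^{-1},\qquad C_1=\kappa Y,\qquad C_l=\frac\kappa t\,\tau^{l-1}I\quad(2\leqslant l\leqslant L-1).$$

The singular values of $C$ lie in $[1,\kappa]$. The matrices

$$T=C\Big(\sum_{j=0}^{L-1}S^j\otimes F_j\Big)C^{-1},\qquad F_j\text{ real diagonal}, \tag{15}$$

form a real algebra $\mathscr A$ of dimension $n$.

Let $U_0$ and $V_0$ contain $\Phi/\sqrt d$ in block $0$ and block $1$, respectively, and zeros elsewhere. Both have Frobenius norm one. For $T$ as in (15), set

$$y(T)=\langle TU_0,V_0\rangle_{\rm F}=\frac\kappa d\operatorname{trace}(PF_1).$$

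**Lemma 3.** *For small $\varepsilon>0$ there are $A_\varepsilon\in\mathscr D(\kappa)$ such that $p\mapsto p(A_\varepsilon)$ is a bijection from $\mathscr P_{n-1}$ onto $\mathscr A$, and the functionals defined by*

$$y_\varepsilon(p(A_\varepsilon))=\varepsilon^{L-1}p(0),\qquad p\in\mathscr P_{n-1},$$

*converge to $y$ as $\varepsilon\to0$. If $L=2$, the eigenvalues of $A_\varepsilon$ are positive.*

**Proof.** For nonzero real numbers $r_1,\dots,r_N$, let

$$A_\varepsilon=C\big(I\otimes\operatorname{diag}(1,\dots,N)+\varepsilon S^{-1}\otimes\operatorname{diag}(r_1,\dots,r_N)\big)C^{-1}.$$

The middle factor is normal. The eigenvalues are $\lambda_{\omega,\zeta}=\omega+\varepsilon r_\omega\zeta$, where $1\leqslant\omega\leqslant N$ and $\zeta^L=1$. For small $\varepsilon$ they are distinct and nonzero, and positive if $L=2$. This proves everything except the convergence.

The characteristic polynomial is $\chi(z)=\prod_\omega\big((z-\omega)^L-(\varepsilon r_\omega)^L\big)$. Lagrange interpolation gives $p(0)=\sum\ell_{\omega,\zeta}\,p(\lambda_{\omega,\zeta})$, where

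$$\ell_{\omega,\zeta}=-\frac{\chi(0)}{\lambda_{\omega,\zeta}\,\chi'(\lambda_{\omega,\zeta})},\qquad \varepsilon^{L-1}\ell_{\omega,\zeta}\longrightarrow\frac{\nu_\omega\,\zeta}{L\,r_\omega^{L-1}} .$$

Here the $\nu_\omega$ are nonzero real numbers that do not depend on $r_1,\dots,r_N$. If $p(A_\varepsilon)$ is the matrix (15), then $p(\lambda_{\omega,\zeta})=\sum_j(F_j)_{\omega\omega}\zeta^{-j}$. Summing over $\zeta$, we obtain

$$y_\varepsilon(T)\longrightarrow\sum_\omega\nu_\omega r_\omega^{1-L}(F_1)_{\omega\omega}.$$

Since $L-1$ is odd, we can choose real $r_\omega$ with $\nu_\omega r_\omega^{1-L}=\kappa P_{\omega\omega}/d$. □

From now on $A=A_\varepsilon$ and $k=n-1$. In (16), (17) and their applications, $o(1)$ refers to letting first $\varepsilon\to0$ and then refining the partition, with the other parameters fixed.

Because every $P_{\omega\omega}$ is positive, $T\mapsto\|TU_0\|_{\rm F}$ is a norm on $\mathscr A$. For this norm $y$ has norm at most one, so Lemma 3 gives

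$$\varphi_k\geqslant\rho_k(U_0)\geqslant(1-o(1))\,\varepsilon^{L-1}. \tag{16}$$

To bound residuals from above, we use $T_f=\kappa^{-1}C(S\otimes D_f)C^{-1}$, which has norm at most $\|f\|_\infty$. It maps block $0$ to block $1$ by $YD_fY$. It maps each other block to the next one with norm at most $\|f\|_\infty/\Lambda$, where $\Lambda=\kappa/\tau$.

Fix a bounded measurable function $h$ with $\mathbb Eh(\xi)>0$. Given orthonormal coordinates $(x',x'')\in\mathbb R^s\times\mathbb R^{d-s}$, put $f=h(|x'|^2/s)$. Then $y(T_f)=\operatorname{trace}(PM_f)/d$ converges to

$$y_d(h)=\frac1d\,\mathbb E\big(f|x|^2\big)=\Big(1-\frac sd\Big)\mathbb Eh(\xi)+\frac sd\,\mathbb E\,\xi h(\xi).$$

For large $d$ this is positive, and Lemma 3 yields

$$\rho_k(R)\leqslant\frac{\varepsilon^{L-1}\|T_fR\|_{\rm F}}{y_d(h)+o(1)}\qquad\text{for every }R. \tag{17}$$

The error term is uniform in the choice of coordinates, which may therefore depend on $R$.

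### 5.2. Gaussian right-hand sides

**Theorem 4.** *Let $\kappa\geqslant1$. Take the infimum of $\mathbb E\|R_k\|_{\rm F}^2/\bar\rho_k^{\,2}$ over all $A\in\mathscr D(\kappa)$, all covariances and all steps with $\bar\rho_k>0$. It equals $1/c_s(\kappa)$ for $s\geqslant3$, and zero for $s=1,2$. The same holds if $A$ is required to have positive eigenvalues.*

**Proof.** Take $L=2$, $t=\kappa$ and $R_0=U_0G$, so that $\bar\rho_k=\rho_k(U_0)$. Write $G=O(G^{\rm T}G)^{1/2}$ with $O^{\rm T}O=I_s$, and choose $x'=O^{\rm T}x$. Then

$$\|T_fR_0\|_{\rm F}^2\leqslant d^{-1}\|G\|_2^2\,\|YD_fY\Phi O\|_{\rm F}^2 .$$

The columns of $\Phi O$ converge to the $x_j'$, uniformly in $O$. By symmetry, $P_\infty(fx_j')=(\mathbb E\,\xi h)\,x_j'$ and $\|fx_j'\|^2=\mathbb E\,\xi h^2$, where $h$ stands for $h(\xi)$. So (14) gives

$$\|YD_fY\Phi O\|_{\rm F}^2\leqslant sJ(h)+o(1),\qquad J(h)=(\mathbb E\,\xi h)^2+\kappa^{-2}\big(\mathbb E\,\xi h^2-(\mathbb E\,\xi h)^2\big).$$

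For fixed $s$, the law of large numbers gives $s\,\mathbb E\|G\|_2^2/d\to1$ as $d\to\infty$. By (16) and (17), the infimum is at most $J(h)/(\mathbb Eh)^2$.

For $s\geqslant3$, let $h$ tend to $1+\kappa^2(1/\xi-1)$ by truncating $1/\xi$. Since $\mathbb E\xi^{-1}=s/(s-2)$, in the limit

$$\mathbb E\,\xi h=1,\qquad \mathbb E\,\xi h^2=1+\frac{2\kappa^4}{s-2},\qquad J(h)=\mathbb Eh=c_s(\kappa).$$

The infimum is thus at most $1/c_s(\kappa)$, and Theorem 1 gives equality.

For $s\leqslant2$, take $h=\min(1/\xi,M)$. Then $J(h)\leqslant\mathbb E\,\xi h^2\leqslant\mathbb Eh$, and $\mathbb Eh\to\infty$ as $M\to\infty$. □

### 5.3. Worst-case right-hand sides

**Lemma 4.** *Let $1<t\leqslant\kappa$, and suppose that*

$$|h|\leqslant\min(t,\Lambda),\qquad (t^2-1)\,\mathbb E\frac{\xi}{t^2\pm h(\xi)}\leqslant1\quad\text{for both signs}. \tag{18}$$

*Then $\Gamma_s(\kappa)^{1/2}\geqslant\mathbb Eh(\xi)$. If $L=2$, the same bound holds for $\Gamma_s^{\mathbb R}(\kappa)^{1/2}$.*

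**Proof.** We may assume $\mathbb Eh>0$. Let $R\in\mathbb R^{n\times s}$. The images under $P_\infty$ of the columns of its block $0$ span at most $s$ dimensions. We can therefore choose $(x',x'')$ so that each of these columns $u$ is orthogonal to all coordinates of $x''$. We claim that

$$\|Y_\infty M_fY_\infty u\|\leqslant\|u\|. \tag{19}$$

Let $\mathscr H'$ consist of the functions of $x'$ alone. This space and its orthogonal complement are invariant under $P_\infty$ and $M_f$, so the two components of $u$ can be treated separately. The component in the complement is annihilated by $P_\infty$. For it, (19) follows from $|f|\leqslant t$.

On $\mathscr H'$, let $P'$ be the restriction of $P_\infty$. The self-adjoint operator $Y_\infty M_fY_\infty$ is a contraction on $\mathscr H'$ exactly when $\mp M_f\leqslant Y_\infty^{-2}$ there, that is, when

$$(t^2-1)P'\leqslant t^2I\pm M_f .$$

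The right-hand side is positive definite, so this is equivalent to $(t^2-1)P'(t^2I\pm M_f)^{-1}P'\leqslant I$. By rotational invariance,

$$P'(t^2I\pm M_f)^{-1}P'=\Big(\mathbb E\frac\xi{t^2\pm h(\xi)}\Big)P'.$$

Thus (18) implies (19).

The other blocks of $T_f$ are contractions because $|f|\leqslant\Lambda$. By (14), $\|T_fR\|_{\rm F}\leqslant(1+o(1))\|R\|_{\rm F}$, uniformly in $R$. Now (16) and (17) give $\varphi_k/\psi_{k,s}\geqslant y_d(h)-o(1)$, and we let $d\to\infty$. □

We are ready for the main result.

**Theorem 5.** *For every $\kappa\geqslant1$ and every $s\geqslant3$,*

$$\frac{\kappa^2-1}{40s}\leqslant\Gamma_s(\kappa)-1\leqslant\frac{12(\kappa^2-1)}s. \tag{20}$$

*The lower bound also holds for $s=1,2$.*

**Proof.** Put $K=\kappa^2-1$, and first let $s\geqslant3$. If $K\geqslant1$, then (11) gives $\Gamma_s-1\leqslant6\kappa^2/s\leqslant12K/s$. If $K\leqslant1$, then (12) gives $\Gamma_s\leqslant(1+3K/s)^2\leqslant1+9K/s$.

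For the lower bound, let $s\geqslant1$ and $\kappa>1$, and take $t=\kappa$. Then $\Lambda=\kappa^{1-1/(L-1)}\to\kappa$ as $L\to\infty$. The two integral conditions in (18) are convex in $h$ and hold for $h=0$, so they survive multiplication of $h$ by $\Lambda/\kappa$. It is therefore enough to satisfy them with $|h|\leqslant\kappa$.

Let $\xi_0$ be the median of $\xi$. Put $\sigma=\operatorname{sign}(\xi-\xi_0)$ and $m=\mathbb E\,\xi\sigma=\mathbb E|\xi-\xi_0|$, so that $0<m\leqslant1$. If $\xi'$ is an independent copy of $\xi$, then $\xi-\xi'$ is distributed as $2g^{\rm T}g'/s$, with independent standard Gaussian vectors $g,g'\in\mathbb R^s$. By (6), $\alpha_s\geqslant2/\pi$, and so

$$m\geqslant\frac12\mathbb E|\xi-\xi'|=\sqrt{\frac{2\alpha_s}{\pi s}}\geqslant\frac2{\pi\sqrt s}. \tag{21}$$

Choose

$$h=1+e-v\sigma,\qquad v=\tfrac12\min(Km,\kappa-1),\qquad e=mv-v^2/K .$$

Then $mv/2\leqslant e\leqslant v$, so $|h|\leqslant1+2v\leqslant\kappa$. For $b>v$ we have

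$$\mathbb E\frac\xi{b\pm v\sigma}=\frac{b\mp mv}{b^2-v^2}.$$

Since $\kappa^2-h=K-e+v\sigma$ and $\kappa^2+h=K+2+e-v\sigma$, the integral conditions become

$$(K-e)e+v^2\leqslant Kmv,\qquad Kmv+v^2\leqslant(K+2+e)(2+e).$$

Both follow from $Kmv=Ke+v^2$ and $v^2\leqslant K$. As $\mathbb Eh=1+e$, Lemma 4 gives $\Gamma_s-1\geqslant2e+e^2$.

If $v=Km/2$, then $2e=Km^2/2$. Otherwise $e\geqslant m(\kappa-1)/4$, and

$$2e+e^2\geqslant\frac{m^2(\kappa-1)(\kappa+7)}{16}\geqslant\frac{Km^2}{16}.$$

In both cases (21) yields $\Gamma_s-1\geqslant K/(4\pi^2s)\geqslant K/(40s)$. □

**Remarks.** (1) To guarantee $\varphi_k^2\leqslant(1+\delta)\psi_{k,s}^2$ for all $A\in\mathscr D(\kappa)$ and all $k$, it is necessary that $s\geqslant(\kappa^2-1)/(40\delta)$. It is sufficient that $s\geqslant\max\{3,12(\kappa^2-1)/\delta\}$.

(2) No fixed $s$ closes the gap throughout $\mathscr D(\kappa)$, however close $\kappa>1$ is to one. The abstract of the preprint [7] announces equality of the max-min and min-max values after the problem is "doubled". If this is read as a statement about $I_2\otimes A$, that is, about $s=2$, it is incompatible with Theorem 5. We have not used that assertion.

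For real eigenvalues, the leading constant in Theorem 3 cannot be improved.

**Theorem 6.** *For every fixed $\kappa\geqslant1$,*

$$\lim_{s\to\infty}s\big(\Gamma_s^{\mathbb R}(\kappa)-1\big)=\kappa^2-1 .$$

**Proof.** Theorem 3 bounds the upper limit and settles the case $\kappa=1$. For $\kappa>1$, take $L=2$ and $1<t<\kappa$, so that $\Lambda=\kappa^2/t^2>1$. Put $K=t^2-1$, and fix $\delta\in(0,1)$ with $2K\delta<\min(1,t-1,\Lambda-1)$. Let $\hat\xi$ be the point of $[1-\delta,1+\delta]$ nearest to $\xi$, and define

$$\beta=\mathbb E\frac{\xi}{\sqrt{\hat\xi}},\qquad h=t^2-K\beta\sqrt{\hat\xi}.$$

The probability that $\hat\xi\ne\xi$ decays exponentially in $s$. By the Cauchy–Schwarz inequality, $\beta$ and $\mathbb E\sqrt{\hat\xi}$ both differ from $\sqrt{\alpha_s}$ by exponentially small terms. For large $s$ we thus have $|h-1|\leqslant2K\delta$, and so $0<h\leqslant\min(t,\Lambda)$.

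The integral condition in (18) with the minus sign is an equality, and the other one follows because $h>0$. By (6),

$$\mathbb Eh=1+K(1-\alpha_s)+O(s^{-2})=1+\frac K{2s}+O(s^{-2}).$$

Lemma 4 shows that the lower limit is at least $t^2-1$. Now let $t\to\kappa$. □

## 6. Conclusion

For real diagonalizable matrices and $s\geqslant3$, the advantage of global GMRES over a fixed polynomial is controlled by $\kappa^2/s$ at every step and in every dimension. We obtained the optimal constant for Gaussian columns with arbitrary covariance, the optimal order in the worst case, and the optimal leading term as $s\to\infty$ for real spectra.

Three related questions are not settled here: the growth of $\Gamma_1(\kappa)$ and $\Gamma_2(\kappa)$ for large $\kappa$, the growth of $\Gamma_s^{\mathbb R}(\kappa)$ for fixed $s$, and the best constant in Theorem 1 when the covariance is the identity.

## References

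[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson, Query efficient structured matrix learning, arXiv:2507.19290, 2025.

[2] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, Fixed-sparsity matrix approximation from matrix-vector products, arXiv:2402.09379, 2024.

[3] M. Bellalij, K. Jbilou, H. Sadok, New convergence results on the global GMRES method for diagonalizable matrices, J. Comput. Appl. Math. 219 (2008) 350–358.

[4] R. Bouyouli, K. Jbilou, R. Sadaka, H. Sadok, Convergence properties of some block Krylov subspace methods for multiple linear systems, J. Comput. Appl. Math. 196 (2006) 498–511.

[5] J. Briët, F.M. de Oliveira Filho, F. Vallentin, The positive semidefinite Grothendieck problem with rank constraint, in: Proceedings of ICALP 2010, Lecture Notes in Computer Science, vol. 6198, Springer, 2010, pp. 31–42.

[6] V. Faber, W. Joubert, E. Knill, T. Manteuffel, Minimal residual method stronger than polynomial preconditioning, SIAM J. Matrix Anal. Appl. 17 (1996) 707–729.

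[7] V. Faber, J. Liesen, P. Tichý, Matrix best approximation in the spectral norm, arXiv:2506.09687, 2025.

[8] E. Gallmeier, S.E. Otto, Efficient approximation of structured linear operators using randomized one-sided queries, arXiv:2610.07513, 2026.

[9] A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348–358.

[10] A. Greenbaum, L.N. Trefethen, GMRES/CR and Arnoldi/Lanczos as matrix approximation problems, SIAM J. Sci. Comput. 15 (1994) 359–368.

[11] K. Jbilou, A. Messaoudi, H. Sadok, Global FOM and GMRES algorithms for matrix equations, Appl. Numer. Math. 31 (1999) 49–63.

[12] W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, SIAM J. Sci. Comput. 15 (1994) 427–439.

[13] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339–358.

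[14] R.E. Rietz, A proof of the Grothendieck inequality, Israel J. Math. 19 (1974) 271–276.

[15] K.-C. Toh, GMRES vs. ideal GMRES, SIAM J. Matrix Anal. Appl. 18 (1997) 30–36.
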